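# The Price of Linear Feedback in Safe Non-Stochastic Control with Constraints Revealed Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much adversarial noise a linear feedback law can withstand when convex time-varying constraints are revealed during operation. Suppose that some causal controller, however nonlinear, keeps a linear system with $d$ states safe for $T$ steps against all noise in a Euclidean ball of radius $W$. Let the state constraints have diameter at most $D\le\infty$, and put $\tau=\min\{T,1+D/W\}$. We give an online algorithm that queries this controller and outputs a memoryless affine state feedback, with coefficients independent of the noise, that is safe at radius $W/(7d\sqrt\tau)$. For origin-symmetric constraints and zero initial state, a linear law is safe at radius $W/(4\sqrt{d\tau})$. With one-step lookahead, $d\ge6$ and $\tau\ge25$, both factors are optimal up to absolute constants in the worst case over systems with any number of inputs, even among affine controllers with unlimited memory. The factor $\sqrt\tau$ persists for controllers that are polynomials of fixed degree in the noise. For $d\ge8$ and unrestricted $D$, the worst-case order for general constraints remains $d\sqrt T$ with any lookahead up to $T/2$.

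## I. Introduction

A robot that shares its surroundings with others learns where it may go only shortly before it gets there. Its controller faces two difficulties.

*a) Challenge I: Constraints Revealed Online.* Corridors close and actuators become unavailable. An input must remain compatible with every constraint that may still appear.

*b) Challenge II: Non-Stochastic Noise.* Disturbances are bounded but follow no probabilistic model, so their effects need not average out.

Guarantees under such noise usually rest on linear feedback. Regret-optimal synthesis searches over linear controllers [2], and safe online learning assumes that a safe linear gain exists [3], [4].

Zhou and Tzoumas [1] address both challenges with a memoryless law $u_t=-K_tx_t$. Their algorithm, Safe-OGD, projects the gain onto a set of safe gains that is assumed to be non-empty, and their experiments suggest that memory need not help. That set depends on the measured state, however, so Safe-OGD is a nonlinear function of the noise. This leaves a basic question open: *when safety is possible at all, how much of it can truly linear feedback deliver, and does it need memory to do so?*

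**Contributions.** We answer this question up to absolute constants, in the worst case over linear systems with convex constraints and noise in a ball. We measure the loss by the factor by which the noise radius must shrink. The quantities $d,T,D,W,\tau$ are as in the abstract.

- *Algorithmic Contributions:* Safe Ensemble Linearization (Safe-EL) converts any safe controller into a memoryless affine law. It makes $O(d^2)$ queries per step and needs no additional lookahead. It loses a factor $7d\sqrt\tau$, or $4\sqrt{d\tau}$ for symmetric constraints and zero initial state (Theorem 1).

- *Technical Contributions:* With one-step lookahead, $d\ge6$, $\tau\ge25$ and any number of inputs allowed, both orders are necessary for affine controllers, with or without memory. Controllers built from nonlinear terms that each involve at most $r$ noise vectors still lose $\Omega(\sqrt\tau/r)$ (Theorem 2). With lookahead $N\le T-3$, $d\ge8$ and unrestricted $D$, affine controllers can lose $\Omega(d\sqrt{T-N})$ (Theorem 3).

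Memory therefore improves the worst-case price by at most a constant, whereas letting the gain depend on the state can improve it without bound, already with six states. Appendix B shows that the projection of [1], without its two norm restrictions on the gain, realizes such an advantage.

## II. Related Work

We review (i) safe online control, (ii) the suboptimality of affine policies, and (iii) the sources of our techniques.

**Safe online control.** Li, Das and Li [3] and Jiang, Hutchinson and Alizadeh [4] obtain $\tilde O(\sqrt T)$ regret with no violation of fixed constraints. Both assume a strictly safe linear gain, and [3] leaves nonlinear benchmarks open. Zhou and Tzoumas [1] allow changing constraints and assume recursive feasibility. None of these works relates the existence of a safe linear law to the existence of a safe controller.

**Affine policies.** Affine disturbance feedback is the standard tractable restriction in robust optimization and control [5], [6]. It is optimal for a class of scalar problems [7], and polynomial policies have been proposed as a refinement [8].

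For covering problems with $m$ uncertain parameters, $O(\sqrt m)$ guarantees are known for affine policies in two stages [9] and for piecewise affine policies in many stages [10]. Bounds of this type also hold for static set containment [11]. In $\ell_1$ control, optimal linear state feedback may need memory [12], and nonlinear feedback can be strictly better [13]. In all these works the constraints are known in advance.

In our setting, the standard device of averaging a controller over independent noise gives an affine law with unlimited memory. It loses $dT$ in general and $\sqrt{dT}$ under symmetry. We improve $dT$ to $O(d\sqrt T)$, remove the memory, and replace $T$ by $\tau$. To our knowledge, our lower bounds are the first that grow with the horizon in fixed state dimension.

**Techniques.** Safe-EL combines interpolation of safe inputs [14], ensemble regression with inflation [15], and Carathéodory recombination [16]. The nonlinear controller in our lower bound uses orthogonal steps, as in balancing games [17]. The use of Bernstein's inequality to bound first-order Fourier coefficients is standard.

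## III. Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the unit ball, and $e_i$ for the standard basis vectors.

**Linear Time-Varying System.** As in [1],
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=1,\dots,T,$$
where $x_t\in\mathbb R^d$ and $x_1$ is given. We place no restriction on the matrices or on the number of inputs.

**Safety Constraints.** We require $u_t\in\mathcal U_t$ and $x_{t+1}\in\mathcal S_{t+1}$ for all $t$.

**Assumption 1** (Convex Constraints). *All sets $\mathcal U_t$ and $\mathcal S_{t+1}$ are convex, and each $\mathcal S_{t+1}$ has diameter at most $D\in(0,\infty]$.*

**Information.** A *scenario* is a sequence $(A_t,B_t,\mathcal U_t,\mathcal S_{t+1})_{t\le T}$. An *instance* consists of $x_1$ and a known set of possible scenarios. It is *symmetric* if $x_1=0$ and all constraint sets are symmetric about the origin.

With *lookahead* $N\ge1$, the data available at time $t$ are the first $t+N-1$ entries of the scenario and the past noise $w_1,\dots,w_{t-1}$. A *controller* is any deterministic rule that maps these data to $u_t$. The main setting of [1] has $N=1$, and its discussion of recursive feasibility allows general $N$.

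**Definition 1** (Safe Controller). *A controller is $W$-safe if it satisfies all constraints in every scenario, for every noise sequence with $\|w_t\|\le W$.*

**Definition 2** (Controller Classes). *A controller is:*

- *memoryless affine if $u_t=\bar u_t-K_t(x_t-\bar x_t)$, where $\bar u_t,\bar x_t,K_t$ depend only on the revealed part of the scenario;*
- *affine if, in each scenario, every $u_t$ is an affine function of $w_1,\dots,w_{t-1}$;*
- *of order $r\ge1$ if, in each scenario, every $u_t$ is a sum of arbitrary functions, each depending on at most $r$ of the vectors $w_1,\dots,w_{t-1}$.*

Each class is contained in the next. Order $r$ includes polynomials of degree $r$ in the noise. It also includes the laws $u_t=-K_tx_t+\varphi_t(w_{t-r},\dots,w_{t-1})$ with noise-independent $K_t$ and arbitrary $\varphi_t$.

**Problem 1** (Price of Linear Feedback). *Find the smallest $\Gamma$ such that every instance that satisfies Assumption 1 and has a $W$-safe controller also has a $(W/\Gamma)$-safe affine controller with the same lookahead.*

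Throughout, $\tau\triangleq\min\{T,1+D/W\}$. We allow $T=\infty$ when $D<\infty$.

## IV. Safe-EL Algorithm

Safe-EL runs a $W$-safe controller $\pi$ on finitely many simulated noise histories, called *particles*. Each particle has a probability weight, the state $X$ that its history produces under $\pi$, and a *tag* $\xi\in\mathbb R^d$. We write $\mathbb E$ for the weighted average over particles.

The true state will equal $\mathbb E[(1+\xi^\top p)X]$ for a vector $p$ that is linear in the true noise. This is a convex combination of safe states as long as $|\xi^\top p|\le1$. The algorithm keeps $\|\xi\|$ bounded independently of time, and it lets successive noise vectors contribute to $p$ only in squares.

---

**Algorithm 1:** Safe Ensemble Linearization (Safe-EL).

**Input:** A $W$-safe controller $\pi$; the numbers $W$ and $\gamma\triangleq W/(2D)$, with $\gamma=0$ if $D=\infty$.

**Output:** A memoryless affine law at each step.

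1. Start with one particle, with empty history, $X=x_1$ and $\xi=0$.
2. For $t=1,\dots,T$, perform lines 3–8.
3. Query the input $U$ of $\pi$ for each particle. Set $\bar x_t=\mathbb EX$, $\bar u_t=\mathbb EU$, $P_t=\mathbb E[X\xi^\top]$ and $V_t=\mathbb E[U\xi^\top]$.
4. Set $K_t=-V_tP_t^\dagger$ and output $u_t=\bar u_t-K_t(x_t-\bar x_t)$.
5. Split each particle into $2d$ equally weighted copies, indexed by $\zeta\in\{\pm\sqrt d\,e_i\}$. Let $\chi=1$ if $\|\xi\|^2\le2d$, and $\chi=0$ otherwise.
6. Set $Y=A_tX+B_tU$. Append the noise $\omega=\gamma(Y-\mathbb EY)+\frac{W}{2\sqrt d}\chi\zeta$ to the history, so that $X^+=Y+\omega$.
7. Set $\tilde\xi=(\xi,\chi\zeta)\in\mathbb R^{2d}$, $\tilde P=\mathbb E[X^+\tilde\xi^\top]$, $R_t=(\tilde P\tilde P^\top)^{-1/2}\tilde P$ and $\xi^+=R_t\tilde\xi$.
8. Replace $(X,\xi)$ by $(X^+,\xi^+)$. Reweight so that at most $5d^2$ particles remain and the means of $X,\xi,X\xi^\top,\xi\xi^\top$ are unchanged.

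---

Here $P_t^\dagger$ is the pseudoinverse. Line 8 preserves at most $4d^2$ scalar means, so it is possible by Carathéodory's theorem; we fix a deterministic rule for it. Each step takes at most $5d^2$ queries and linear algebra of polynomial size. The particles never use the true noise, so the output is memoryless affine.

**Lemma 1** (Ensemble Invariants). *The algorithm is well defined, and all simulated noise has norm at most $W$. At every step,*
$$\mathbb E\xi=0,\qquad \mathbb E[\xi\xi^\top]\preceq I,\qquad \|\xi\|^2\le3d\ \text{ for every particle}.\tag{1}$$
*Moreover, $\rho_t\triangleq\mathbb E\chi\ge1/2$, and*
$$\bar x_{t+1}=A_t\bar x_t+B_t\bar u_t,\qquad P_{t+1}R_t=\tilde P=\Big[(1+\gamma)(A_tP_t+B_tV_t)\quad \tfrac{W\rho_t}{2\sqrt d}I\Big],\tag{2}$$
*where $P_{t+1}=(\tilde P\tilde P^\top)^{1/2}\succ0$.*

*Proof:* We use induction; (1) holds initially. Since $\pi$ is safe when the next noise is zero, every $Y$ lies in $\mathcal S_{t+1}$, and so does $\mathbb EY$. Hence $\gamma\|Y-\mathbb EY\|\le W/2$ and $\|\omega\|\le W$.

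By (1), $\mathbb E\|\xi\|^2\le d$, so Markov's inequality gives $\rho_t\ge1/2$. The vector $\zeta$ is independent of the parent particle and has mean zero and covariance $I$. Together with $\mathbb E\xi=0$, this gives $\mathbb EX^+=\mathbb EY$ and the stated formula for $\tilde P$.

In particular, $\tilde P$ has rank $d$, and $R_t$ has orthonormal rows. Then $P_{t+1}=\tilde PR_t^\top=(\tilde P\tilde P^\top)^{1/2}$, which proves (2).

The vector $\tilde\xi$ has mean zero and covariance $\operatorname{diag}(\mathbb E[\xi\xi^\top],\rho_tI)\preceq I$. Its squared norm is $\|\xi\|^2+\chi d$, which is at most $3d$ for either value of $\chi$. Multiplication by $R_t$ preserves these three properties, and so does line 8. ∎

**Lemma 2** (Coordinates of the True State). *Define $p_1=0$ and*
$$p_{t+1}=R_t\begin{bmatrix}p_t/(1+\gamma)\\[2pt] 2\sqrt d\,w_t/(W\rho_t)\end{bmatrix}.\tag{3}$$
*Then $x_t=\bar x_t+P_tp_t$ and $u_t=\bar u_t+V_tp_t$. If $\|w_s\|\le W/\Gamma$ for all $s$, then $\|p_t\|\le4\sqrt{d\tau}/\Gamma$ for all $t\le T+1$.*

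*Proof:* The formula for $x_1$ is immediate. The formula for $x_t$ implies the one for $u_t$, because $V_1=0$ and $P_t$ is invertible for $t\ge2$. By (2),
$$x_{t+1}-\bar x_{t+1}=(A_tP_t+B_tV_t)p_t+w_t=P_{t+1}p_{t+1}.$$
Since $\|R_t\|=1$ and $\rho_t\ge1/2$,
$$\|p_{t+1}\|^2\le(1+\gamma)^{-2}\|p_t\|^2+16d/\Gamma^2.$$
Finally, $\sum_{i=0}^{T-1}(1+\gamma)^{-2i}\le\min\{T,1+1/(2\gamma)\}=\tau$. ∎

## V. Safety Analysis

We first bound the loss of Safe-EL. We then show that it cannot be improved, and that lookahead does not remove it.

### A. Safe Radius of Safe-EL

**Theorem 1** (Safe Radius of Safe-EL). *Consider an instance that satisfies Assumption 1, with any lookahead, and let $\pi$ be $W$-safe.*

1. *The memoryless affine controller produced by Safe-EL is $W/(7d\sqrt\tau)$-safe.*
2. *If the instance is symmetric, the linear law $u_t=-K_tx_t$ with the same gains is $W/(4\sqrt{d\tau})$-safe.*

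*Proof:* By Lemma 1, every particle has $U\in\mathcal U_t$ and, for $t\ge2$, $X\in\mathcal S_t$. By Lemma 2,
$$x_t=\mathbb E[(1+\xi^\top p_t)X],\qquad u_t=\mathbb E[(1+\xi^\top p_t)U].$$
For $\Gamma=7d\sqrt\tau$,
$$|\xi^\top p_t|\le\sqrt{3d}\cdot4\sqrt{d\tau}/\Gamma=\sqrt{48}/7<1.$$
The weights $1+\xi^\top p_t$ are thus positive and have mean one. Convexity proves the first claim.

Under $u_t=-K_tx_t$ with $x_1=0$, the proof of Lemma 2 gives
$$x_t=P_tp_t=\mathbb E[(\xi^\top p_t)X],\qquad u_t=V_tp_t=\mathbb E[(\xi^\top p_t)U].$$
For $\Gamma=4\sqrt{d\tau}$, (1) yields $\mathbb E|\xi^\top p_t|\le\|p_t\|\le1$. A symmetric convex set contains every such signed combination of its points. ∎

**Remark 1** (Stability). Let $D<\infty$ and $t\ge2$. Equation (2) gives
$$\|P_{t+1}^{-1}(A_t-B_tK_t)P_t\|\le\frac1{1+\gamma},\qquad P_t\succeq\frac{W}{4\sqrt d}I.$$
Also $\|P_t\|=\|\mathbb E[(X-\bar x_t)\xi^\top]\|\le D$ by Cauchy–Schwarz. The gains are therefore uniformly exponentially stabilizing. The contraction that [1] imposes in the Euclidean norm follows here from safety, in a time-varying quadratic norm.

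### B. Matching Lower Bounds

**Theorem 2** (Lower Bounds). *There is an absolute constant $C$ with the following property. Let $N=1$, $d\ge6$ and $25\le\tau<\infty$. For each statement below there is an instance with polytopic constraints that satisfies Assumption 1, has a $W$-safe controller, and makes the statement true.*

1. *No affine controller is safe at a radius above $CW/(d\sqrt\tau)$.*
2. *The instance is symmetric, and no affine controller is safe at a radius above $CW/\sqrt{d\tau}$.*
3. *The instance is symmetric, and for every $r\ge1$ no controller of order $r$ is safe at a radius above $CrW/\sqrt\tau$.*

*Only the input constraints vary between scenarios. The instances have $2^{O(d)}$ inputs and matrix entries of magnitude polynomial in $d\tau$.*

In these instances the controller must turn each noise vector into a displacement whose sign is announced afterwards. A nonlinear controller makes the displacement orthogonal to the current position, so the displacements add in squares. An affine controller cannot do this.

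*Proof:* By scaling, take $W=1$. Let $n=\lfloor\tau/25\rfloor$, so that $n\ge\tau/50$, $2n+2\le T$ and $24n\le D$. Let $k=2\lfloor d/6\rfloor\ge d/6$ for statements 1 and 2, and $k=2$ for statement 3.

*Step 1: The instance.* We use the notation:

- $\Lambda=\sqrt{n/2}$ and $M=60nk$;
- $J\in\mathbb R^{k\times k}$ satisfies $J^\top=-J$ and $J^2=-I$, which is possible because $k$ is even;
- $\mathcal Q_m\subset\mathbb R^m$ is a symmetric polytope with $2^{O(m)}$ vertices and $\mathbb B\subseteq\mathcal Q_m\subseteq2\mathbb B$, obtained from a net of the sphere.

We also need a matrix $F$ with columns $f_i\in\mathbb R^k$ and a polytope $\mathcal L$ such that $F\mathcal L\supseteq4n\mathbb B$.

- For statement 1, the $f_i$ are the vertices of $4n\mathcal Q_k$, and $\mathcal L$ is the probability simplex. Then $\|f_i\|\le8n$.
- For statements 2 and 3, the $f_i$ are the vectors $8n2^{-k}s$ with $s\in\{\pm1\}^k$, and $\mathcal L=[-1,1]^{2^k}$. The inclusion follows by comparing support functions, using Khintchine's inequality $\mathbb E|s^\top c|\ge\|c\|/\sqrt3$. Here $\sum_i\|f_i\|=8n\sqrt k$.

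The state starts at zero and has three blocks $y,a,b\in\mathbb R^k$. Any remaining coordinates have zero rows in $A_t$ and $B_t$. There are $n$ rounds, and a scenario is a choice of signs $\sigma_j,\sigma_j'\in\{\pm1\}$ for each round $j$. All choices are possible.

| Step | Inputs | Next $(y,a,b)$, before noise | Constraints |
|---|---|---|---|
| $t=1$ or $t>2n+2$ | none | $(0,0,0)$ | |
| Split, $t=2j$ | $v$ | $(y,\ \Lambda a-v,\ v)$ | |
| Settle, $t=2j+1$ | $g,a',b'$ | $(y+g,\ M(a-a'),\ M(b-b'))$ | $g=\sigma_ja'+\sigma_j'Jb'$; next $a,b\in\mathcal Q_k$ |
| Final, $t=2n+2$ | $\lambda$ | $(M(y-F\lambda),0,0)$ | $\lambda\in\mathcal L$; next $y\in\mathcal Q_k$ |

In addition, unused inputs must be zero, every input coordinate is bounded by $6n$ in absolute value, and every state must lie in $6n\mathcal Q_d$. This set has diameter at most $24n\le D$. The signs of round $j$ are first seen at its settle step.

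*Step 2: A $1$-safe controller.* At a split step, let $v$ be the orthogonal projection of $\Lambda a$ onto the span of $y$. At a settle step, take $a'=a$, $b'=b$ and the prescribed $g$. Then the next $a$ and $b$ are pure noise, so they lie in $\mathcal Q_k$, and $\|a\|\le1$ at every split step.

Over one round, $y$ changes by $\sigma_j(\Lambda a-v)+\sigma_j'Jv$, plus a noise term of norm at most $\sqrt3+1\le3$. The first vector is orthogonal to $y$ for all signs, and its norm is at most $\sqrt2\Lambda=\sqrt n$. Thus a round increases $\|y\|$ to at most $\sqrt{\|y\|^2+n}+3$. By induction, after $j$ rounds,
$$\|y\|\le\sqrt{nj}+3j\le4n.$$
At the final step, choose $\lambda\in\mathcal L$ with $F\lambda=y$. All states have norm at most $4n+\Lambda+1\le6n$, and all input coordinates are at most $4n$ in absolute value. The controller is $1$-safe.

*Step 3: An identity for every safe controller.* Consider any $\epsilon$-safe controller, with $\epsilon>0$. We use only *test noise*, which vanishes except for the $a$-block $z_j$ of $w_{2j-1}$, for $j=1,\dots,n$, where $\|z_j\|\le\epsilon$.

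Let $a_j,b_j$ be the state blocks at time $2j+1$, and let $y^\star$ be the $y$-block at time $2n+2$. The vectors $a_j,b_j$ do not depend on the signs of rounds $j,\dots,n$. The split dynamics give
$$a_j+b_j=\Lambda z_j+(\text{a function of }z_1,\dots,z_{j-1}\text{ and the signs}).\tag{4}$$

The controller must be safe when the next noise is zero. Its settle inputs therefore satisfy $\|a_j-a'\|\le2/M$ and $\|b_j-b'\|\le2/M$. Likewise, $\|y^\star-F\lambda\|\le2/M$. These errors total at most $6n/M=1/(10k)$. In particular, for both $q=y^\star$ and $q=F\lambda$,
$$\Big\|q-\sum_{i=1}^n(\sigma_ia_i+\sigma_i'Jb_i)\Big\|\le\frac1{5k}.\tag{5}$$

Fix the test noise and draw the signs independently and uniformly. Put $O_j=\sigma_jI-\sigma_j'J$, so that $\|O_j\|=\sqrt2$.

For $i\ne j$, the vector $O_j(\sigma_ia_i+\sigma_i'Jb_i)$ has mean zero, because the signs of round $\max\{i,j\}$ are independent of all other factors. For $i=j$, it equals $a_j+b_j+\sigma_j\sigma_j'J(b_j-a_j)$, and the last term has mean zero. Hence
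$$\big\|\mathbb E_\sigma[O_jq]-\mathbb E_\sigma[a_j+b_j]\big\|\le\frac{\sqrt2}{5k}.\tag{6}$$

*Step 4: Affine controllers.* Write $\lambda_i=\bar\lambda_i+\sum_j\phi_{ij}^\top z_j$, with coefficients that depend on the signs. The $z_j$ vary independently, so $\lambda_i$ takes both values $\bar\lambda_i\pm\epsilon\sum_j\|\phi_{ij}\|$.

For the simplex, this forces $\epsilon\sum_j\|\phi_{ij}\|\le\bar\lambda_i$, where $\sum_i\bar\lambda_i=1$. For the cube, it forces $\epsilon\sum_j\|\phi_{ij}\|\le1$. In every scenario, therefore,
$$\epsilon\sum_{i,j}\|f_i\|\,\|\phi_{ij}\|\le8n\theta,\tag{7}$$
with $\theta=1$ for the simplex and $\theta=\sqrt k$ for the cube.

Apply (6) with $q=F\lambda$ to the test noise whose only non-zero vector is $z_j=\epsilon e_l$, and also to zero noise. Subtract, use (4), take the $l$-th coordinate, and sum over $l=1,\dots,k$. This gives
$$k\Lambda\epsilon-\frac{2\sqrt2}5\le\epsilon\,\mathbb E_\sigma\sum_i\phi_{ij}^\top O_jf_i\le\sqrt2\,\epsilon\,\mathbb E_\sigma\sum_i\|f_i\|\,\|\phi_{ij}\|.$$
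Averaging over $j$ and using (7) gives $k\Lambda\epsilon\le12\theta$, so
$$\epsilon\le\frac{17\,\theta}{k\sqrt n}.\tag{8}$$
This proves statements 1 and 2.

*Step 5: Controllers of order $r$.* Here $k=2$. Take $z_j=\epsilon s_je_1$ with $s$ uniform on $\{\pm1\}^n$. In each scenario, $y^\star$ is a linear combination of inputs and noise vectors. It is therefore a multilinear polynomial in $s$ of degree at most $r$. Its norm is at most $12n$ on $\{\pm1\}^n$, and hence on $[-1,1]^n$. Let $\hat y_j=\mathbb E_s[s_jy^\star]$ be its linear coefficients.

Bernstein's inequality [18] states that $|\psi'(0)|\le r\max_{[-1,1]}|\psi|$ for every real polynomial $\psi$ of degree at most $r$. Apply it to coordinate $l$ of $y^\star$ along the line $s_j=\alpha\operatorname{sign}(\hat y_{j,l})$, $\alpha\in[-1,1]$. We obtain $\sum_j|\hat y_{j,l}|\le12nr$ for $l=1,2$, so $\sum_j\|\hat y_j\|\le24nr$.

Multiply the vector in (6) by $s_j$, with $q=y^\star$, and average over $s$. By (4),
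$$\Lambda\epsilon-\sqrt2/10\le\sqrt2\,\mathbb E_\sigma\|\hat y_j\|.$$
Averaging over $j$ gives $\Lambda\epsilon\le35r$, so
$$\epsilon\le50r/\sqrt n.\tag{9}$$
This proves statement 3. ∎

Theorems 1 and 2 solve Problem 1 in the stated range. The price is $\Theta(d\sqrt\tau)$ in general and $\Theta(\sqrt{d\tau})$ on symmetric instances, with or without memory.

**Remark 2** (Number of Inputs). Statement 2 holds with $O(d)$ inputs. Kashin's theorem [19] gives a $k\times2k$ matrix $Q$ with orthonormal rows such that $Q[-1,1]^{2k}\supseteq c\sqrt k\,\mathbb B$, for an absolute $c>0$. The choice $F=4nQ/(c\sqrt k)$ has $\sum_i\|f_i\|=O(n\sqrt k)$, which is all that (7) needs.

**Remark 3** (Learned Coefficients). Some online methods adapt the coefficients of an affine law to the noise, but certify that the resulting coefficient sequence would be safe under *every* noise sequence. The buffer-zone analyses of [3], [4] are of this kind. Freezing the coefficients generated under zero noise gives an affine controller, so Theorem 2 limits every method certified in this way. It does not limit methods that certify safety afresh from the measured state.

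### C. Lower Bounds with Lookahead

With a long lookahead, the signs in Theorem 2 would be seen before the split step. We now enforce them through a single half-space constraint at the final time. Earlier constraints act as increasingly accurate forecasts of that half-space.

**Theorem 3** (Lookahead). *There is an absolute constant $C$ with the following property. Let $d\ge8$, $D=\infty$, $T<\infty$ and $1\le N\le T-3$. For each statement below there is an instance with polytopic constraints and lookahead $N$ that has a $W$-safe controller and makes the statement true.*

1. *No affine controller is safe at a radius above $CW/(d\sqrt{T-N})$.*
2. *For every $r\ge1$, no controller of order $r$ is safe at a radius above $CrW/\sqrt{T-N}$.*

*The instances have $2^{O(d)}$ inputs. Their polytopes may have exponentially many vertices and a diameter that grows at least exponentially in $T-N$.*

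*Proof:* Take $W=1$. Use the construction of Theorem 2 on the first $d-2$ coordinates, with $n=\lfloor(T-N-1)/2\rfloor\ge(T-N)/4$. Add a state $h\in\mathbb R^2$, initially zero. It accumulates its noise and two new inputs, which must vanish outside the settle steps.

Identify the four sign pairs with the digits $0,1,2,3$. Let $\mathcal V(\cdot)$ be the bounded settle input set that belongs to a digit. For a word $\ell=(\ell_1,\dots,\ell_j)$, put $\nu(\ell)=\sum_i\ell_i\beta^i$, where $0<\beta\le1/8$ is chosen below. Let $\nu^\star\le3/7$ be the value of the true word of length $n$.

Comparing the first differing digit gives, for words of length $j$,
$$|\nu(\ell)-\nu^\star|\le4\beta^{j+1}\ \text{ for the true prefix},\qquad |\nu(\ell)-\nu^\star|\ge\beta^j/2\ \text{ otherwise}.\tag{10}$$

We make three changes to the constraints.

- The input set of settle step $j$ becomes the scenario-independent polytope
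$$\operatorname{conv}\bigcup_{\ell\in\{0,1,2,3\}^j}\mathcal V(\ell_j)\times\big\{\beta^{-2j-2}\big(\nu(\ell),\nu(\ell)^2\big)\big\}.$$
- The set $\mathcal S_{T+1}$ also imposes
$$h_2-2\nu^\star h_1+(\nu^\star)^2\sum_{j=1}^n\beta^{-2j-2}\le16n+2T.\tag{11}$$
- Every state set imposes $\|h\|_\infty\le L$, for a large $L$, except that $\mathcal S_{2j+N+1}$ uses $L$ plus the true digit of round $j$.

The digit of round $j$ is first seen at time $2j+1$, as before. Constraint (11) is first seen at time $T-N+1\ge2n+2$. Thus $a_j$ and $b_j$ still do not depend on the signs of rounds $j,\dots,n$.

Write the input of settle step $j$ as a convex combination over words, with weights $\alpha_{j\ell}$. The left side of (11) then equals
$$\sum_j\beta^{-2j-2}\sum_\ell\alpha_{j\ell}\big(\nu(\ell)-\nu^\star\big)^2,$$
plus a noise term. That term is at most $2T$ for noise of radius one, and it vanishes for test noise.

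The controller of Step 2 can put all weight on the true prefix. By (10), it satisfies (11), and it is $1$-safe once $L$ is large enough.

Conversely, consider any safe controller under test noise. By (10) and (11), the total weight on wrong words is at most $4\beta^2(16n+2T)$. The sets $\mathcal V(\cdot)$ are bounded independently of $\beta$. For small enough $\beta$, the settle inputs therefore satisfy
$$\sum_j\|g_j-\sigma_ja_j'-\sigma_j'Jb_j'\|\le\frac1{10k}.$$
Adding the error $1/(10k)$ from Step 3 gives (5). The rest of Steps 3–5 is unchanged, so (8) and (9) prove the two statements. ∎

## VI. Conclusion

We determined the worst-case price of affine feedback for safety under adversarial noise and convex constraints revealed one step ahead. For $d\ge6$, $\tau\ge25$ and any number of inputs allowed, it is $\Theta(d\sqrt\tau)$, or $\Theta(\sqrt{d\tau})$ on symmetric instances. Given query access to a safe controller, a memoryless law computed online attains it.

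**Future Work.** Three questions remain open here:

- the exact dependence on $r$ for controllers of order $r$;
- the price for general constraints when there are only $O(d)$ inputs;
- the price for long lookahead when $D/W$ is bounded.

Our lower bounds also do not cover constraints that are entirely known in advance.

## References

[1] H. Zhou and V. Tzoumas, "Safe non-stochastic control of linear dynamical systems," *IEEE CDC*, 2023. arXiv:2308.12395.

[2] A. Martin, L. Furieri, F. Dörfler, J. Lygeros, and G. Ferrari-Trecate, "Safe control with minimal regret," *L4DC*, 2022.

[3] Y. Li, S. Das, and N. Li, "Online optimal control with affine constraints," *AAAI*, 2021.

[4] N. Jiang, S. Hutchinson, and M. Alizadeh, "Online nonstochastic control with convex safety constraints," arXiv:2501.18039.

[5] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski, "Adjustable robust solutions of uncertain linear programs," *Math. Program.*, 2004.

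[6] P. Goulart, E. Kerrigan, and J. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, 2006.

[7] D. Bertsimas, D. Iancu, and P. Parrilo, "Optimality of affine policies in multistage robust optimization," *Math. Oper. Res.*, 2010.

[8] D. Bertsimas, D. Iancu, and P. Parrilo, "A hierarchy of near-optimal policies for multistage adaptive optimization," *IEEE Trans. Autom. Control*, 2011.

[9] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, 2012.

[10] S. Thomä, G. Walther, and M. Schiffer, "Designing tractable piecewise affine policies for multi-stage adjustable robust optimization," arXiv:2207.00403.

[11] A. Kulmburg, L. Schäfer, and M. Althoff, "Approximability of the containment problem for zonotopes and ellipsotopes," arXiv:2404.11185.

[12] I. Diaz-Bobillo and M. Dahleh, "State feedback $\ell_1$-optimal controllers can be dynamic," *Syst. Control Lett.*, 1992.

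[13] A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Autom. Control*, 1995.

[14] P.-O. Gutman and M. Cwikel, "Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Autom. Control*, 1986.

[15] J. Anderson and S. Anderson, "A Monte Carlo implementation of the nonlinear filtering problem to produce ensemble assimilations and forecasts," *Mon. Weather Rev.*, 1999.

[16] C. Litterer and T. Lyons, "High order recombination and an application to cubature on Wiener space," *Ann. Appl. Probab.*, 2012.

[17] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, 1977.

[18] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[19] B. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR-Izv.*, 1977.

## Appendix

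### A. Zero-Mean Noise

Against zero-mean noise, the same gains are safe with high probability at a radius that depends only logarithmically on the horizon.

**Corollary 1** (Zero-Mean Noise). *In the setting of Theorem 1, let $T<\infty$ and $\delta\in(0,1)$, and fix a scenario. Suppose that $(w_t)$ is a martingale difference sequence with*
$$\|w_t\|\le W'\triangleq\frac{W}{10\,d^{3/2}\sqrt{\ln(2dT/\delta)}}.$$
*Then Safe-EL satisfies all constraints with probability at least $1-\delta$.*

*Proof:* By (3), $p_t=\sum_{s<t}G_{t,s}w_s$ with deterministic matrices $G_{t,s}$. Since $R_tR_t^\top=I$ and $\rho_t\ge1/2$, induction gives
$$\sum_sG_{t,s}G_{t,s}^\top\preceq(16d/W^2)I.$$
By Azuma's inequality, a given coordinate of $p_t$ exceeds $1/(\sqrt3\,d)$ in absolute value with probability at most
$$2\exp\big(-W^2/(96d^3W'^2)\big)\le\delta/(dT).$$
Outside the union of these $dT$ events, $\|p_t\|\le1/\sqrt{3d}$ for all $t$. Then $|\xi^\top p_t|\le1$, and the proof of Theorem 1 applies. ∎

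### B. Discussion on Recursive Feasibility

Safe-OGD [1] projects its gain onto the set
$$\mathcal K_t=\{K:\ -Kx_t\in\mathcal U_t,\ \ (A_t-B_tK)x_t+W\mathbb B\subseteq\mathcal S_{t+1}\},$$
intersected with bounds on $\|K\|$ and $\|A_t-B_tK\|$. We drop those two bounds.

**Corollary 2** (Advantage of State-Dependent Projection). *In the symmetric instances of Theorem 2, the state constraints can be shrunk to symmetric compact convex sets such that $\mathcal K_t\ne\emptyset$ at $t=1$ and whenever $x_t\in\mathcal S_t$. Every rule that selects $K_t\in\mathcal K_t$ is then $W$-safe, while statements 2 and 3 of Theorem 2 remain true.*

*Proof:* Consider the states that the controller of Step 2 can reach at time $t$, over all scenarios and noise sequences. Let $\mathcal C_t$ be the closed convex hull of these states and their negatives. For $t\ge2$ it lies in the original $\mathcal S_t$. Replacing $\mathcal S_t$ by $\mathcal C_t$ only tightens the constraints, so the lower bounds persist.

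Fix any possible $\mathcal U_t$. The states $x$ that admit some $u\in\mathcal U_t$ with $A_tx+B_tu+W\mathbb B\subseteq\mathcal C_{t+1}$ form a symmetric convex set, which is closed because $\mathcal U_t$ is compact. It contains every reachable state, since any past signs can be followed by the current ones. Hence it contains $\mathcal C_t$.

For $x_t\ne0$, any such input can be written as $-Kx_t$. For $x_t=0$, the admissible inputs form a non-empty symmetric convex set, which contains zero. In both cases $\mathcal K_t\ne\emptyset$. ∎
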